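# Deterministic Context-Free Languages Are Predictable with Probability Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether determinism makes context-free languages efficiently predictable. A *probability query* is a membership query about a random word: the learner names a product distribution and receives the exact probability of acceptance. We show that *all* deterministic pushdown automata (DPDAs) are polynomial-time predictable with these queries, under every distribution of examples. The states, the stack alphabet and the ε-moves are unrestricted, and no structural information is given. In contrast, unions of two DPDAs remain cryptographically hard with the same queries. With ordinary membership queries, our algorithm is polynomial when inequivalent prefixes are distinguished by an inverse-polynomial fraction of suffixes. Whether membership queries always suffice remains open.

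## 1 Introduction

A learner that predicts the label of a new word may be *passive*, seeing only random examples, or *active*, also asking questions about the target. For deterministic finite automata (DFAs) the difference is decisive. They are cryptographically hard to predict passively [14], but easy with membership queries [1]. Such queries do not help enough for unions of DFAs, nondeterministic finite automata (NFAs) or context-free grammars (CFGs) [4].

Hirata, Sakamoto and Arimura [10] catalogued restricted CFGs under *prediction-preserving reductions with membership queries* (pwm-reductions) [4, 18]. Each class of grammars in their catalog is cryptographically hard or at least as hard as DNF formulas. They concluded that efficient prediction may require determinism, and asked about simple deterministic grammars.

Simple deterministic grammars correspond to one-state DPDAs without ε-moves. Ishizaka's algorithm [12] learns them with CFGs as hypotheses, which suffices for prediction. The larger question concerns deterministic context-free languages as a whole. The positive results we know treat special classes, such as deterministic one-counter automata with minimal counterexamples [16], or they assume that the shapes of derivation trees are given [20].

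In this paper, we treat the whole class by strengthening the membership query. A *probability query* asks for the probability that a word with independent random letters belongs to the target. It is the zero-tolerance form of the statistical queries for chosen product distributions of Bshouty and Feldman [8], and it is related to the aggregate queries of [9]. The answer depends only on the language, and a teacher who holds a DPDA can compute it in polynomial time. We obtain the following results, summarized in Fig. 1.

1. DPDAs are polynomial-time predictable with probability queries (Theorem 3). With equivalence queries, they are exactly learnable up to any given length.
2. DPDAs are predictable with membership queries in time polynomial also in 1/μ, if inequivalent prefixes are distinguished by a μ-fraction of suffixes (Theorem 4).
3. Unions of two DPDAs, unions of DFAs, NFAs and CFGs are not polynomial-time predictable with probability queries, if there are pseudorandom functions in NC¹ (Theorem 5).
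4. No efficiently computable pwm-reduction leads from DNF formulas to DPDAs, unless RP = NP (Theorem 6).

| Class | Membership queries | Probability queries |
|---|---|---|
| DFAs | predictable [1] | predictable [1] |
| DPDAs | polynomial in 1/μ; open in general | **predictable** |
| Unions of two DPDAs | hard | **hard** |
| Unions of DFAs, NFAs, CFGs | hard [4] | **hard** |

**Fig. 1.** Predictability with the two kinds of queries

Results 1 and 3 confirm the role of determinism suggested in [10], for probability queries. A single binary nondeterministic choice already destroys predictability. We do not settle the general case for ordinary membership queries. Sampling estimates a probability only to inverse-polynomial accuracy, whereas result 1 uses exact values.

The main difficulty is that the learner sees neither the states nor the times at which the stack is popped. Our algorithm never identifies them. As long as a continuation stays above a certain stack level, the acceptance probability obeys a linear formula of small dimension. When the continuation pops that level, the word read so far is equivalent to one of polynomially many stored words. The linear formula is still valid at that moment, so it can itself detect the equivalence, and the computation then resumes from the stored word.

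Several ingredients are borrowed. Random evaluation as a test of equivalence is due to Blum, Chandra and Wegman [7]. Learning by linear dependence follows the work on multiplicity automata [6]. Factors of examples stand in for nonterminals as in [12], and we locate a minimal error as in [2].

## 2 Preliminaries

Let Σ be a fixed alphabet with σ ≥ 2 letters, and let ε be the empty word. We write [P] for the truth value, 0 or 1, of a statement P.

A *DPDA* M has a set Q of states, a stack alphabet Γ, an initial state, an initial stack symbol and a set of final states. A *configuration* is a pair (q, γ) ∈ Q × Γ*, with the top of the stack on the left. Its *height* is |γ|. A move depends on the state and the top symbol. It reads a letter or ε, changes the state, and replaces the top symbol by a string, which it is said to *write*. Each pair in Q × Γ has either one ε-move and no other move, or at most one move for each letter and no ε-move. A word is *accepted* if M passes through a final state after reading all of it. We allow M to block or to loop.

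We assume that M begins with an ε-move that places a marker beneath the original initial symbol, and that no move applies to the marker. Then the stack is never empty in a run from the initial configuration. Throughout, m bounds |Q|, |Γ| and the length of every written string. For a DPDA of size s we can take m = s + 2.

For a word u, consider the configurations of the run in which exactly u has been read. We denote by conf(u) *the first of least height* among them. It is undefined if M cannot read u. Thus the ε-moves following conf(u) never go below its height. We define conf_{q,X}(u) in the same way for M started in (q, X), where X ∈ Γ.

Fix a length n, and let L be the language of M. For words u and u′ of the same length i ≤ n, we write u ≡ u′ if [uw ∈ L] = [u′w ∈ L] for all w ∈ Σ^{n−i}. If i < n and conf(u) = conf(u′), then u ≡ u′.

Suppose that M, started in (q, X), reads a letter a after some ε-moves. We denote by α(q, X, a) the stack just after the reading move.

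**Lemma 1.** |α(q, X, a)| ≤ m³.

*Proof.* Call a move of this run *lasting* if it writes a symbol that is still on the stack at the end. After a lasting move, the run never uncovers the stack beneath the replaced symbol. If two lasting moves started from the same state and top symbol, the ε-moves from the first to the second would therefore repeat forever. Hence there are at most m² lasting moves, and each writes at most m symbols. □

## 3 Prediction with Probability Queries

**Definition 1 (Angluin & Kharitonov [4]).** A *prediction algorithm* receives a bound n on the length of examples, a bound s on the size of the target, and an accuracy η > 0. It may ask queries and draw labeled examples from an unknown distribution on Σ^{≤n}. It then receives one unlabeled example from that distribution and guesses its label without further queries. A class is *polynomial-time predictable* if some such algorithm runs in time polynomial in n, s and 1/η, and errs with probability at most η for every target and distribution.

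**Definition 2.** A *probability query* consists of distributions π₁, …, π_l on Σ, with rational entries written in binary. The answer is the probability, in lowest terms, that a word drawn from π₁ × ⋯ × π_l belongs to the target.

A *membership query* is the special case in which every π_i is a point mass.

**Lemma 2.** Given a DPDA, a probability query can be answered in polynomial time.

*Proof.* Let the automaton guess that the input has ended, and empty its stack, only at the first final state since the last letter. Every accepted word then has exactly one accepting run. The usual triple construction and conversion to Chomsky normal form [11] give an unambiguous CFG in polynomial time. For each nonterminal and each interval of positions, compute the probability that the letters in the interval are derived from that nonterminal. By unambiguity and independence, this is a sum of products of the values for shorter intervals. □

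An *equivalence query for length n* presents a Boolean circuit. The teacher either confirms that it decides L ∩ Σⁿ or returns a word of length n on which it is wrong. We use the following standard simulation, which is unaffected by the other queries available.

**Theorem 1 (Angluin [3]).** Suppose that an algorithm learns the target exactly with at most t equivalence queries. Replace each of them by a test on ⌈(1/η) ln(t/δ)⌉ random labeled examples. Then, with probability at least 1 − δ, the algorithm outputs a hypothesis with error at most η.

**Definition 3 (Angluin & Kharitonov [4]).** A *pwm-reduction* from a class 𝓛₁ to a class 𝓛₂ consists of three mappings f, g and h, which may depend on the bounds n and s. The concept mapping g sends each c ∈ 𝓛₁ of size at most s to a concept g(c) ∈ 𝓛₂ of polynomial size. The mappings f and h are computable in polynomial time and do not depend on c. They satisfy the following conditions.

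1. For |x| ≤ n, c accepts x iff g(c) accepts f(x).
2. For every word x′, either h(x′) is the label of x′ under g(c), or h(x′) is a word that has this label under c.

## 4 Predictability and Hardness with Probability Queries

In Sections 4.1 and 4.2, we fix a target DPDA M with language L and a length n ≥ 1.

### 4.1 Fingerprints

Let r ∈ Q and β ∈ Γ⁺. A word y is *inner* for (r, β) if M, started in (r, β) on input y, does not empty its stack before it has read all of y. The stack may become empty on reading the last letter or afterwards.

**Definition 4.** A *fingerprint of dimension K* is a function F : Σ^{≤n} → ℚ with the following properties.

- **(F1)** F(x) = [x ∈ L] for |x| = n.
- **(F2)** For |u| = |u′|, we have F(u) = F(u′) iff u ≡ u′.
- **(F3)** For each (r, β) and i < n, there are vectors **a**(y), **b**(γ) ∈ ℚ^K, indexed by words y and stacks γ, such that

  F(uy) = **a**(y) · **b**(γ)

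  whenever |u| = i, conf(u) = (r, βγ), 1 ≤ |y| ≤ n − i, and y is inner for (r, β).

**Lemma 3.** For δ > 0, one can choose distributions π₁, …, π_n at random, in time polynomial in n and log(1/δ), so that with probability at least 1 − δ,

F(u) = Pr[uw ∈ L], where w is drawn from π_{|u|+1} × ⋯ × π_n,

is a fingerprint of dimension mn + 1.

*Proof.* Let R be the least power of two with R ≥ n²σ^{2n}/δ. For every position i and every letter a except the last letter of Σ, choose π_i(a) independently and uniformly from {1/(σR), …, R/(σR)}. Give the remaining probability to the last letter. Property (F1) is immediate.

If u ≡ u′, then F(u) = F(u′). Otherwise F(u) − F(u′) is a polynomial of degree at most n in the chosen numbers. It is not the zero polynomial, as we see by evaluating it at the point masses of a distinguishing suffix. So it vanishes with probability at most n/R [21]. A union bound over the at most nσ^{2n} pairs of words of a common length below n proves (F2).

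For (F3), draw the suffix w and run M from (r, β) on yw. Let A be the event that this run accepts. For q ∈ Q and j ≤ n, let E_{q,j} be the event that A fails and the stack becomes empty in state q after exactly j − i letters. These events are disjoint. Since y is inner, E_{q,j} is possible only for j ≥ i + |y|.

We have uyw ∈ L iff either A holds, or some E_{q,j} holds and M accepts the last n − j letters from (q, γ). Those letters all lie in w and are independent of E_{q,j}. Let b_{q,j}(γ) be the probability that M accepts from (q, γ) a word drawn from π_{j+1} × ⋯ × π_n. Then

F(uy) = Pr[A] + ∑_{q ∈ Q, 1 ≤ j ≤ n} Pr[E_{q,j}] · b_{q,j}(γ).

The probabilities of A and E_{q,j} do not depend on γ, and b_{q,j}(γ) does not depend on y. This is the required inner product. □

Each value F(u) costs one probability query, with point masses in the first |u| positions.

For some languages, membership queries also provide a fingerprint. We say that L is *μ-separated at length n* if any two inequivalent words of the same length i are distinguished by at least a μ-fraction of the suffixes in Σ^{n−i}. This resembles the distinguishability parameter for probabilistic automata [19]. It does not force few equivalence classes. For example, consider the binary words of even length n whose reversed first half has odd inner product with the second half. They form a ½-separated language with a DPDA of size polynomial in n and at least 2^{n/2} classes.

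**Lemma 4.** Let L be μ-separated at length n, and put d = ⌈(1/μ) ln(nσ^{2n}/δ)⌉. One can choose at random a function F, computable with d membership queries per value, that is a fingerprint of dimension 1 + m(n²d + 1) with probability at least 1 − δ.

*Proof.* For each i < n, draw t_{i,1}, …, t_{i,d} uniformly from Σ^{n−i}. For |u| = i, put F(u) = ∑_l 2^l [u t_{i,l} ∈ L], and define F at length n by (F1). An inequivalent pair escapes all its tests with probability at most e^{−μd}. A union bound gives (F2).

In the situation of (F3), let t be a test word of the appropriate length, or ε if |uy| = n. Then [uyt ∈ L] is 0, 1, or [M accepts t′ from (q, γ)] for a state q and a suffix t′ of t. Which case holds, and the pair (q, t′), depend only on r, β, y and t. So we let **b**(γ) consist of the constant 1 and these bits, for all states q and all suffixes t′ of test words. □

### 4.2 Deterministic pushdown automata

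We first show that a continuation which is not inner passes through a configuration with a short description. The notions in the next two lemmas are used only in the analysis.

Let p and v be words such that conf(pv) is defined. Let l be the least height in the run from conf(p) to conf(pv), endpoints included. Write conf(pv) = (r, βγ) with |γ| = l − 1. We call (r, β) the *head* of the pair (p, v). Note that β is nonempty and that γ has been untouched since conf(p).

**Lemma 5.** For a fixed v, the pairs (p, v) have at most m²(|v| + 1) different heads.

*Proof.* Consider the first moment of height l in this run. Let (q, Xγ) be the configuration at that moment, and let v′ be the unread suffix of v. If v′ = ε, this configuration is conf(pv), and the head is (q, X). Otherwise, γ is never uncovered while v′ is read or during the subsequent ε-moves, so the head is conf_{q,X}(v′). In both cases q, X and |v′| determine the head. □

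A word z with first letter a is a *return* from (q, X) if conf_{q,X}(z) = (r, ω) for a nonempty suffix ω of α(q, X, a). Its *signature* is

(q, X, a, |z|, r, |ω|).

If conf(p) = (q, Xγ), then conf(pz) = (r, ωγ). Hence two returns with the same signature lead from conf(p) to the same configuration. By Lemma 1, words of length at most n have at most

S = σnm⁶

signatures in total. A set D of words *represents* a signature if it contains a return with that signature.

**Lemma 6.** Suppose that y is not inner for the head of (p, v). Then there are a nonempty proper prefix y₀ of y and a prefix p′ of p such that pvy₀ = p′z, where z is a return from the state and top symbol of conf(p′).

*Proof.* Write conf(pv) = (r, βγ) as above. Let y₀ be the proper prefix of y that has been read when the run from (r, β) empties its stack. We have y₀ ≠ ε, because the ε-moves following conf(pv) do not go below its height.

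Let k be the height of conf(pvy₀), so that 1 ≤ k ≤ |γ|. This is the first configuration of height at most k since conf(p). Hence its top symbol already lay strictly below the top in conf(p), and has not been touched since. Consider the move that last wrote this symbol. It occurs between conf(p′) and conf(p′a) for some prefix p′a of p, where a ∈ Σ.

This move is not later than the move reading a. Indeed, each later move before conf(p′a) starts at a height greater than that of conf(p′a), so nothing it writes survives in conf(p′a).

Write conf(p′) = (q, Xγ₀). The moves up to and including the one reading a do not inspect γ₀, and they produce the stack α(q, X, a)γ₀. Our symbol lies in α(q, X, a). It remains until conf(pvy₀), and so does everything beneath it. Therefore conf(pvy₀) = (r′, ωγ₀) for a nonempty suffix ω of α(q, X, a).

The run from conf(p′) on the remaining word z, including its trailing ε-moves, never uncovers γ₀. Thus conf_{q,X}(z) = (r′, ω). □

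**Theorem 2.** Given n, m, K and an oracle for a fingerprint F of dimension K, one can learn L ∩ Σⁿ exactly with equivalence queries. The time is polynomial in n, m, K and the bit length of the values of F.

*Proof.* Put N = m²nK.

**Data.** The algorithm works in *phases*. It keeps a *dictionary* D, initially Σ ∪ {ε}, which changes only between phases. Within a phase it keeps a growing prefix-closed set C, initially {ε}. The *stored words* are

H = {pv : p ∈ C, v ∈ D, |pv| ≤ n}.

Note that C ⊆ H, and that ha ∈ H whenever h ∈ C, a ∈ Σ and |h| < n. The value F(h) is recorded for each h ∈ H.

When a word h ∉ C of length less than n enters H, we fix a decomposition h = pv with p ∈ C and v ∈ D. We assign h to the *group* g = (|h|, v). By the head of h we mean the head of (p, v), if it is defined.

Each group g has a *basis* B_g, initially empty. It will consist of members of the group that have since been put into C. Each member h has a list Y_h of words, initially empty, and coefficients λ_h(c) for c ∈ B_g. While h ∉ C, we maintain the equations

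F(hy) = ∑_{c ∈ B_g} λ_h(c) F(cy)  for all y ∈ Y_h.  (1)

When B_g grows, the new coefficients are set to zero.

**Hypothesis.** For h ∈ H and |hy| ≤ n, we define an estimate G(h, y) of F(hy) by three rules.

1. If y = ε, then G(h, y) = F(h).
2. If h ∈ C and y = ay′ with a ∈ Σ, then G(h, y) = G(ha, y′).
3. Otherwise, let g be the group of h. For each nonempty prefix y₁ of y, put

   e(y₁) = ∑_{c ∈ B_g} λ_h(c) G(c, y₁).

   Call a nonempty proper prefix y₁ a *hit* if e(y₁) = F(h′) for some h′ ∈ H of length |hy₁|. If there is a hit, take the shortest one and the first such h′, write y = y₁y₂, and put G(h, y) = G(h′, y₂). If there is no hit, put G(h, y) = e(y).

Every recursive call decreases the *rank* 2|y| + [h ∉ C], so G is well defined. The hypothesis accepts x ∈ Σⁿ iff G(ε, x) = 1.

Call (h, y) an *x-pair* if h ∈ H and y is a factor of x starting at position |h| + 1, or is empty. There are at most (n + 1)|H| such pairs, and they are closed under the recursive calls. So G(ε, x) can be computed by dynamic programming.

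**Counterexamples.** Let x be a counterexample. By (F1), G(ε, x) ≠ F(x). We query F(hy) for all x-pairs, and choose one of least rank with G(h, y) ≠ F(hy). This pair does not fall under rule 1. It does not fall under rule 2 either, since (ha, y′) would then be a wrong pair of smaller rank.

So rule 3 applies, and all its recursive calls return correct values. In particular, e(y₁) = ∑_c λ_h(c) F(cy₁) for each nonempty prefix y₁ of y.

Now let y₁ be the shortest hit, or y if there is none. We claim that e(y₁) ≠ F(hy₁). If there is no hit, this is just G(h, y) ≠ F(hy). If there is a hit and equality holds, then hy₁ ≡ h′ by (F2). This gives G(h, y) = F(h′y₂) = F(hy), a contradiction.

Let ŷ be the shortest nonempty prefix of y₁ with e(ŷ) ≠ F(hŷ). The nonempty proper prefixes of ŷ are estimated correctly and are not hits. Hence

hy₀ is equivalent to no word of H, for every nonempty proper prefix y₀ of ŷ.  (2)

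We now update the data.

- Add ŷ to Y_h. If the enlarged system (1) is solvable, replace λ_h by a solution.
- Otherwise, *promote* h: add h to B_g and all its prefixes to C, and extend H accordingly. The list Y_h is kept.
- If now |B_g| = N + 1, end the phase. Add to D all factors of the words cy with c ∈ B_g and y ∈ Y_c, for this one group g. Discard all other data and begin a new phase.

It remains to bound the amount of data.

**Claim 1.** Every list Y_h has at most N + 1 words.

Let B be the basis of the group of h when the last word is added to Y_h. Then |B| ≤ N. Associate with y ∈ Y_h the vector ((F(cy))_{c ∈ B}, F(hy)). At the time y is added, the current vector (λ_h, −1), padded with zeros, is orthogonal to the vectors of all earlier words but not to that of y. So these vectors are linearly independent, which proves the claim.

**Claim 2.** At the end of a phase, D comes to represent a new signature.

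Let g = (i, v) be the group that ends the phase. Every c ∈ B_g has a head. Otherwise M cannot read c. Then for y ∈ Y_c the word cy is equivalent to c′y for every other unreadable member c′ of the group. So at most one unreadable member could be promoted. To exclude even this one, we assume that F vanishes on words with no accepted completion. Both fingerprints of Section 4.1 have this property, and system (1) for an unreadable word then has the zero solution. (For a general fingerprint, replace N by N + 1 throughout and omit the one unreadable member below.)

Since |v| ≤ i < n, Lemma 5 shows that the members of B_g have at most m²n heads. Thus more than K of them have the same head (r, β). List these as c₁, c₂, … in order of promotion, and write conf(c_j) = (r, βγ_j). The vectors of (F3) lie in ℚ^K, so for some j there are rationals ν_l with

**b**(γ_j) = ∑_{l<j} ν_l **b**(γ_l).

If all words of Y_{c_j} were inner for (r, β), then (F3) would give F(c_j y) = ∑_{l<j} ν_l F(c_l y) for all of them. System (1) would have been solvable, and c_j would not have been promoted. Hence some y ∈ Y_{c_j} is not inner.

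Write c_j = pv with its fixed decomposition. Lemma 6 gives c_j y₀ = p′z, where y₀ is a nonempty proper prefix of y, p′ is a prefix of p, and z is a return. Suppose that during this phase D contained a return z′ with the same signature. When y was added to the list, p belonged to C, and hence so did p′. So p′z′ belonged to H at that time. The words p′z′ and c_j y₀ have the same configuration and the same length, which is less than n. They are therefore equivalent, contradicting (2).

Thus the signature of z was not represented. Since z is a factor of c_j y, it is added to D. This proves the claim.

**Running time.** By Claim 2, there are at most S + 1 phases. By Claim 1, each phase adds at most (N + 1)²n² words to D. This amount does not depend on the current dictionary, so at all times

|D| ≤ σ + 1 + S(N + 1)²n².

A phase has at most n|D| groups, each with at most N + 1 promotions. Hence |C| ≤ 1 + n²(N + 1)|D| and |H| ≤ |C||D|. Each counterexample extends one list, so a phase uses at most (N + 1)|H| counterexamples. All these bounds are polynomial.

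The coefficients are obtained by Gaussian elimination directly from oracle answers, so they have polynomial bit length. The recursion for G has depth O(n), and it only forms linear combinations with these coefficients. Its values therefore also have polynomial bit length. Thus the hypothesis is computable in polynomial time and can be presented as a circuit. □

**Theorem 3.** DPDAs are polynomial-time predictable with probability queries. With probability and equivalence queries, the words of length at most n in the target language can be learned exactly, with probability at least 1 − δ, in time polynomial in n, s and log(1/δ).

*Proof.* One query decides the empty word. For each length from 1 to n, apply Theorem 2 to the function of Lemma 3, chosen with failure probability δ/n. Stop if the polynomial time bound is exceeded. This proves the second statement.

For the first, combine the current hypotheses into one circuit, and pass each counterexample to the learner for its length. Apply Theorem 1 with accuracy η/3. Let the failure probabilities of the fingerprints and of the simulation each be η/3. The prediction then errs with probability at most η. □

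Using Lemma 4 in place of Lemma 3, we obtain the following.

**Theorem 4.** Given μ, the DPDAs whose languages are μ-separated at all lengths up to n are predictable with membership queries, in time polynomial in n, s, 1/η and 1/μ.

### 4.3 Finite unions and pwm-reducibility

One may suspect that probability queries are strong enough to make determinism irrelevant. We show that they are not.

We assume a *pseudorandom function family in NC¹*. This is a keyed family of functions {0,1}^k → {0,1}, each computed by a formula of depth O(log k), that no polynomial-time oracle algorithm distinguishes from a random function. Such a family exists if factoring Blum integers is intractable [17].

The proof combines the encoding by repeated copies of [4, 18] with a counting argument on a small pseudorandom truth table, in the spirit of [13].

**Theorem 5.** Suppose that there is a pseudorandom function family in NC¹. Then unions of two DPDAs and finite unions of DFAs are not polynomial-time predictable with probability queries. Hence neither are NFAs and CFGs.

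*Proof.* Take a function of the family, fix all but its first r inputs to 0, and call the result φ. By Barrington's theorem [5], φ has a branching program of width 5 with t = k^a instructions, each reading one input bit. The constant a does not depend on r.

For x ∈ {0,1}^r, let E(x) = x x^R x x^R ⋯ consist of t blocks, where x^R is the reversal of x. Define

L_φ = {0,1}^{tr} ∖ {E(x) : φ(x) = 0}.

A DFA with O(tr) states runs the branching program, taking the bit for the j-th instruction from the j-th block. A word of length tr belongs to L_φ iff this DFA accepts it or some block is not the reversal of the preceding block.

One DPDA compares blocks 1 and 2, blocks 3 and 4, and so on, while running the DFA in its control. It accepts if it finds a mismatch or the DFA accepts. A second DPDA compares blocks 2 and 3, blocks 4 and 5, and so on, and accepts if it finds a mismatch. Both check the length and have O(tr) states, and their union is L_φ. Alternatively, each of the at most tr possible mismatches is detected by one DFA with O(tr) states. In either representation, for r ≤ k, the length and size are bounded by polynomials in k that do not depend on r.

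Suppose that a prediction algorithm exists. Given these bounds and η = 1/4, it runs in time T, for a polynomial T = T(k) ≥ k. Put r = ⌈2 log₂ T⌉, which is at most k for large k. Let the examples be uniform on the words E(x).

We construct a distinguisher. It queries its oracle on all 2^r restricted inputs, obtaining the table of φ. It simulates the predictor for at most T steps. Probability queries of length tr are answered by

Pr[{0,1}^{tr}] − ∑_{x : φ(x) = 0} Pr[E(x)],

and those of other lengths by 0. The distinguisher accepts iff the prediction is correct. It runs in polynomial time, and accepts a function of the family with probability at least 3/4.

Now let φ be uniformly random. Fix the coins of the predictor and the unlabeled training examples. The bit length of each answer is linear in that of its query, so there are only 2^{O(T)} possible sequences of answers and labels. Each sequence determines a guess for every x.

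By Hoeffding's inequality [15], a fixed table of guesses agrees with φ on more than 5/8 of the inputs with probability at most exp(−2^r/32). Since 2^r ≥ T², the union bound over all sequences is o(1). So the distinguisher accepts with probability at most 5/8 + o(1), contradicting pseudorandomness. □

Finally, we return to ordinary membership queries. The reductions from DNF formulas in [10] have polynomial-time concept mappings. No reduction of that kind is likely to reach DPDAs.

**Theorem 6.** If DNF formulas are pwm-reducible to DPDAs by a concept mapping computable in polynomial time, then RP = NP.

*Proof.* Let d be a DNF formula, and let d₀ = x₁ ∨ ¬x₁ over the same variables. Take a size bound valid for both, and compute g(d) and g(d₀).

If d is a tautology, condition 2 of Definition 3 shows that the two DPDAs accept the same language. If x falsifies d, condition 1 shows that they disagree on f(x), which has polynomial length.

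For each length up to that bound, choose a product distribution as in Lemma 3, and compare the two acceptance probabilities using Lemma 2. Equal languages give equal values. Languages that differ at this length give different values with high probability, by the polynomial identity argument of Lemma 3. Thus the NP-complete problem of DNF non-tautology belongs to RP. □

## 5 Conclusion

We have shown that every deterministic context-free language is efficiently predictable with probability queries, while the union of two is not under a standard assumption. The learner needs no information about derivations. Its queries consist of a prefix followed by random letters, whose distributions are fixed in advance for each length.

Two limitations remain. First, the hypotheses are circuits for words of bounded length, and not DPDAs. Second, the general result needs exact probabilities, so it is still open whether all DPDAs are polynomial-time predictable with membership queries alone. Theorem 2 shows that any efficiently computable fingerprint of polynomial dimension would suffice. The obstacle is that two inequivalent prefixes may differ on only a few suffixes, which a small set of tests can miss.
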